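# Non-Interactive Locally Private Seeding on Large Undirected Networks Needs $\exp(\Omega(k^{1/3}))$ Samples at Additive Error $n/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Rahimian and Yu introduced influence-sample differential privacy for choosing $k$ seeds in an undirected independent cascade network on $n$ nodes. To reach $(1-1/e)\mathsf{OPT}-\alpha n$ nodes, their central algorithm uses polynomially many samples, while their bound for the local algorithm grows like $\epsilon^{-2k^2}$. We determine how far the local dependence on $k$ can be improved. For a fixed privacy budget $\epsilon$, accuracy $\alpha\le 1/k$ and $n\ge\exp(Ck^{1/3})$, every non-interactive local algorithm needs $\exp(\Omega(k^{1/3}))$ samples on some undirected network. This holds for any constant approximation factor, and even if each sample is privatized as a whole by an arbitrary mechanism. The exponent is tight: randomized response followed by exhaustive search succeeds with $\exp(O(k^{1/3}))\ln n/\alpha^2$ samples. The main ingredient is a pair of undirected graphs with $N$ terminals whose cascades have identical marginals on every $\Omega(N^{1/3})$ terminals, but very different chances of containing a terminal.

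## 1. Introduction

A health agency that can offer an intervention to only $k$ people would like to choose those from whom it spreads furthest. Often its only information about the contact network is a collection of tracing records, or *influence samples*, and appearing in such a record is sensitive. Liu, Rahimian and Yu (2023) protect each appearance through *influence-sample differential privacy* (ISDP).

With a trusted curator, their algorithm reaches $(1-1/e)\mathsf{OPT}-\alpha n$ nodes from $\mathrm{poly}(k,1/\alpha,1/\epsilon)\ln n$ samples. Without one, they apply randomized response to every entry, and their bound for small $\epsilon$ becomes $O(k^3\epsilon^{-2k^2}\ln n/\alpha^2)$. They describe this as an exponential separation in $k$. Both quantities are upper bounds, however, so the gap could come from the analysis, the estimator or the choice of randomized response. We prove that a superpolynomial gap is unavoidable in their model, and we find its exponent.

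Section 2 sets up the model and states two tools. Section 3 gives the sample complexity bounds, and Section 4 discusses their scope. All proofs are in the appendix.

### 1.1. Summary of the main results

**A lower bound for every non-interactive local algorithm.** Suppose each sample passes through its own $\epsilon$-ISDP channel, fixed before any data are seen. If $\alpha\le1/k$, reaching $(1-1/e)\mathsf{OPT}-\alpha n$ nodes on all undirected networks requires
$$m\ \ge\ c\,\min\Big\{n^{c}/k,\ \exp\big(c\,(ke^{-\epsilon})^{1/3}\big)\Big\}$$
samples, where $c>0$ is an absolute constant (Corollary 3.4). Theorem 3.2 also treats other accuracies and approximation factors.

**A matching upper bound.** For $\epsilon\ge1$, randomized response followed by exhaustive search needs only $\exp(O(1+(ke^{-\epsilon})^{1/3}))\,k\ln n/\alpha^2$ samples. For fixed $\epsilon<1$, the exponent is again $O(k^{1/3})$ (Theorem 3.3). In these regimes, on large networks with $\alpha\le1/k$, no non-interactive mechanism improves the order of the exponent.

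**The dependence on a small privacy budget.** Among bounds of the form $F(k,\alpha)\,\epsilon^{-a}\ln n$ for non-interactive algorithms, the exponent $a=2k^2$ can be reduced to $O(\sqrt k)$. When $\alpha\le1/k$, it cannot be reduced to $o(k^{1/3})$.

### 1.2. Comparisons with related work

**Population recovery and inclusion–exclusion.** The closest results are those of Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017). They show that estimating the probability of a $k$-bit string to constant accuracy, under constant bit-flip noise, takes $\exp(\Theta(k^{1/3}))$ samples. Linial and Nisan (1990) show that intersections of about $\sqrt k$ events are necessary and sufficient to approximate the probability of a union of $k$ events. Our upper bounds adapt these ideas, and we claim little novelty for them.

The lower bounds in those papers do not imply ours. They concern estimation rather than optimization, they fix the way the data are observed, and they may use any distribution on bit strings. An influence sample must be a cluster of undirected percolation.

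**Undirected cascades.** Undirectedness is a substantial restriction. It lets the greedy algorithm beat the $1-1/e$ guarantee of Kempe, Kleinberg and Tardos (2003), as Khanna and Lucier (2014) showed. Undirected percolation also cannot simulate general hyperedges (Gladkov and Zimin 2024), which would be the natural way to encode a hard distribution. Our gadget resembles, with many apexes, the fan that Gladkov, Pak and Zimin (2024) use for a different purpose.

**Lower bounds for privacy.** Dhulipala and Li (2024) prove nearly tight central bounds for maximum coverage under the same entry-level adjacency. Standard local lower bounds, such as those of Kasiviswanathan et al. (2011) and Ullman (2018), assume that a report hides an entire record. An ISDP report hides only single entries, so those bounds do not apply. To handle general channels we borrow the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), in a form close to the finite de Finetti theorem of Gavalakis and Kontoyiannis (2021).

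## 2. Problem Setup and Preliminary Results

Throughout, $c$, $C$ and the implied constants in proofs are absolute and positive. We write $\mathrm{TV}$ for total variation distance.

### 2.1. Influence samples and local algorithms

Let $G=(V,p)$ be an undirected graph on $n$ nodes in which each edge $e$ is open independently with probability $p_e$. The influence $I_G(S)$ is the expected number of nodes joined to $S$ by open paths, and $\mathsf{OPT}=\max_{|S|\le k}I_G(S)$. An *influence sample* $x\subseteq V$ is the open component of a uniformly random target node in a fresh realization. Thus $I_G(S)=n\Pr[x\cap S\ne\emptyset]$.

**Definition 2.1 (Local algorithm).** A channel $Q$ from subsets of $V$ to a countable set is *$\epsilon$-ISDP* if $Q(y\mid x)\le e^\epsilon Q(y\mid x')$ for all $y$ whenever $x$ and $x'$ differ in one node. A *local $\epsilon$-ISDP algorithm* fixes such channels $Q_1,\dots,Q_m$ in advance, possibly using public randomness. It receives reports $y_t\sim Q_t(\cdot\mid x^t)$ of $m$ independent influence samples and outputs a seed set. Its running time is unrestricted.

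Local algorithms are thus non-interactive by definition. The algorithm of Liu, Rahimian and Yu is the case of *randomized response*, which flips every entry independently with probability $\rho_\epsilon=1/(1+e^\epsilon)$.

### 2.2. Two undirected graphs with the same low-order marginals

A *gadget* consists of a path $0,1,\dots,H$ and $N$ further vertices, called *terminals*. Vertex $0$ is the *root*, and $1,\dots,H$ are *hubs*. Every terminal is joined to every hub with probability $1-e^{-1/N}$. Only the probabilities of the path edges are free. Let $z\subseteq[N]$ be the set of terminals connected to the root.

**Proposition 2.2 (Matching marginals).** *There is a constant $C_0$ with the following property. Let $0<\beta\le1/2$, and let $d\ge1$, $H\ge C_0d^2/\beta$ and $N\ge H^2/d$ be integers. Put $L=H/N$. Then there are a* null *gadget and a* planted *gadget whose laws $\mu_0$ and $\mu_1$ of $z$ satisfy:*

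*(a) $\mu_0(A\subseteq z)=\mu_1(A\subseteq z)$ whenever $|A|\le d$, and both are at most $L^{|A|}$ for every $A$.*

*(b) $\mu_0(z\ne\emptyset)\le\beta$ and $\mu_1(z\neq\emptyset)\ge1-1/e$.*

*(c) $\mu_1(z\cap S\ne\emptyset)\le|S|/N+2\beta$ for every $S\subseteq[N]$.*

For constant $\beta$ this allows $d$ of order $N^{1/3}$. Each gadget has one weak edge, of probability $\beta$. It is the first path edge in the null gadget and the second in the planted one. We cancel the effect of this shift on the marginals by letting the other path edges fail with small, suitably chosen probabilities. The difficulty is that the terminals reconnect the pieces of a broken path. We account for this exactly and solve the resulting nonlinear equations by a fixed-point argument.

### 2.3. What a private channel can see

A channel that knew the terminals could privately report whether $z$ is empty. We prevent this by scattering the terminals in a large set $U$ whose other members also appear at random. A *background of rate $\Lambda$* is the set of values taken by a Poisson$(\Lambda)$ number of independent uniform points of $U$. Equivalently, it contains each point independently with probability $1-e^{-\Lambda/|U|}$.

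**Proposition 2.3 (General channels).** *Let $\mu_0,\mu_1$ be laws on subsets of $[N]$, and put $\Delta_A=\mu_1(A\subseteq z)-\mu_0(A\subseteq z)$. Let $Q$ be an $\epsilon$-ISDP channel on subsets of $U$, where $|U|\ge2$. Independently draw a uniformly random map $\pi:[N]\to U$, a background $b$ of rate $\Lambda\ge N^4$, and $z\sim\mu_i$. Then draw $y\sim Q(\cdot\mid b\cup\pi(z))$. The laws of $(\pi,y)$ for $i=0$ and $i=1$ are within total variation distance*
$$\Big(\sum_{A\subseteq[N]}\Gamma^{|A|}\Delta_A^2\Big)^{1/2}+O\big(N\Lambda^{-1/8}\sqrt{\ln|U|}\big),\qquad \Gamma=50\,e^\epsilon\min\{1,\epsilon\}^2 .$$

The first term has the same form as the usual Fourier bound for randomized response. The second is the price of allowing an arbitrary channel, and a polynomially large background makes it negligible.

## 3. Sample Complexity of Locally Private Seeding

### 3.1. A lower bound for all local algorithms

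We glue $B$ gadgets at their roots, with one of them planted, and attach the common root to a large part of the network. In this graph the root and the hubs would be excellent seeds, and their entries would reveal the planted gadget. We therefore replace each of them by a barely supercritical random graph. Its giant component transmits influence as a single vertex would, yet any given node is unlikely to belong to it. Such nodes are poor seeds, and they appear in too few samples to be located.

**Proposition 3.1 (A hard random network).** *There are constants $c_1,C_1$ with the following property. Let $\epsilon>0$, and let $B\ge2$ and $N,d,m,n\ge1$ be integers with*
$$d^3\le c_1Ne^{-\epsilon}/B^4,\qquad m\le(2+1/\epsilon)^d/B,\qquad n\ge(mN)^{C_1}.$$
*Put $\theta=1/(BN)$. There is a random undirected graph $G$ on $n$ nodes such that:*

*(a) $G$ always has a set of $N$ nodes with influence at least $c_1\theta n$.*

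*(b) The output $S$ of every local $\epsilon$-ISDP algorithm with $m$ samples, whatever its size, satisfies*
$$\mathbb E[I_G(S)]\le \frac{C_1\theta n}{B}\Big(1+\frac{\mathbb E|S|}{N}\Big).$$

Taking about $k/N$ disjoint copies of this network gives our main result.

**Theorem 3.2 (Lower bound).** *There are constants $c,C$ with the following property. Let $\epsilon>0$, $0<\lambda\le1$, $0<\alpha\le1$ and $k\ge1$, and suppose that*
$$d:=\Big\lfloor c\,\big(\lambda^4e^{-\epsilon}\min\{k,\lambda^2/\alpha\}\big)^{1/3}\Big\rfloor\ \ge\ 1 .$$
*Let $1\le m\le c\lambda(2+1/\epsilon)^d$ and $n\ge(mk)^C$. For every local $\epsilon$-ISDP algorithm that uses $m$ samples and outputs a set $S$ of at most $k$ seeds, there is an undirected graph $G$ on $n$ nodes with*
$$\mathbb E[I_G(S)]<\lambda\,\mathsf{OPT}-\alpha n .$$

The theorem also limits weak approximations. Fix $\epsilon$, and take $\alpha=\lambda^2/k$ and $n=2^k$. It follows that a local algorithm whose sample size is polynomial in $k$, $1/\alpha$ and $\ln n$ can only guarantee a factor $\lambda=O((\ln^3k/k)^{1/4})$.

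### 3.2. A matching upper bound with randomized response

Liu, Rahimian and Yu estimate $I_G(S)$ without bias. Accepting a ten percent multiplicative bias reduces the variance enough to match Theorem 3.2. Put $\gamma=(e^\epsilon-1)^2/e^\epsilon$, which is $\Theta(e^\epsilon)$ for $\epsilon\ge1$.

**Theorem 3.3 (Upper bound).** *Let $2\le k\le n$, $\epsilon>0$ and $0<\alpha\le1$. Randomized response, followed by a search over all sets of $k$ nodes, finds a set of influence at least $0.8\,\mathsf{OPT}-\alpha n$ with probability at least $1-1/n$ from*
$$C\,\min\Big\{\exp\big(C(k/\gamma)^{1/3}\big),\ \big(3k(1+1/\epsilon)\big)^{2\lceil3\sqrt k\rceil}\Big\}\,\frac{k\ln n}{\alpha^2}$$
*samples.*

Let $m^*$ be the least $m\ge1$ for which some local $\epsilon$-ISDP algorithm achieves influence $(1-1/e)\mathsf{OPT}-\alpha n$ with probability at least $1/2$ on every undirected graph with $n$ nodes.

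**Corollary 3.4 (Tight exponent).** *For $2\le k\le n$, $\epsilon>0$ and $0<\alpha\le1/k$,*
$$c\,\min\Big\{\frac{n^c}{k},\ \exp\big(c(ke^{-\epsilon})^{1/3}\big)\Big\}\ \le\ m^*\ \le\ C\exp\big(C(k/\gamma)^{1/3}\big)\frac{k\ln n}{\alpha^2}.$$

The two exponents have the same order for each fixed $\epsilon$, and uniformly over $\epsilon\ge1$.

## 4. Discussion, practical implications and future directions

**The budget needed without a curator.** Take $\alpha=1/k$. By Corollary 3.4, a sample size polynomial in $k$ and $\ln n$ suffices on all undirected networks exactly when $\epsilon\ge\ln k-3\ln\ln k-O(1)$. At that budget, randomized response flips only $O(\ln^3k)$ of any $k$ entries on average.

**The value of interaction.** The restriction to non-interactive algorithms is necessary. Suppose each sample is held by one party, and run the greedy algorithm with fresh samples in each round. Given the current set $S$, a party applies randomized response to the bit $\mathbf 1[x\cap S=\emptyset]$ and to the entries outside $S$. Each entry affects one reported bit, so this channel is $\epsilon$-ISDP. Products of two debiased bits estimate every marginal gain, and Hoeffding's inequality shows that $O((1+1/\epsilon)^4k^3\ln n/\alpha^2)$ samples suffice. A planner who can collect such reports in rounds avoids the lower bound.

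**Limitations and future directions.** Our networks are worst-case constructions with heterogeneous edge probabilities, and we have not optimized constants. Theorem 3.2 gives no superpolynomial bound when $\alpha$ is fixed or when $n$ is polynomial in $k$. As $\epsilon\to0$, our results place the best exponent of $1/\epsilon$ between orders $k^{1/3}$ and $k^{1/2}$. A first step toward closing this gap is to decide whether some undirected graph can match more than order $N^{1/3}$ marginals while keeping the separation in Proposition 2.2(b).

## Appendix A. Proofs and Supplementary Results

### A.1. Proof of Proposition 2.2

Put $\kappa=d^2/H\le\beta/C_0$. The hypotheses give
$$NL^2\le d,\qquad L\le\kappa,\qquad NL^3\le\kappa .$$
The implied constants below do not depend on $C_0$, which is chosen last.

**A weighted norm.** Let $\bar p=1-e^{-L}$ and $w(p)=\exp(-Np(\bar p-p))$. Let $\mathcal F$ be the space of real polynomials of degree at most $d$ that vanish at $\bar p$. Give it the norm $\|f\|=\max_{[0,\bar p]}w|f|$, and write $\|\cdot\|_*$ for the dual norm. On $[0,\bar p]$,
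$$|(\ln w)'|\le NL\le\kappa N,\qquad w|f'|=O(\kappa N)\|f\|. \tag{1}$$

The first bound is immediate. For the second, let $E$ be the Taylor polynomial of $e^{-y}$ of degree $2d$. For $0\le y\le d/4$, both $|E(y)-e^{-y}|$ and $|E'(y)+e^{-y}|$ are at most
$$y^{2d}/(2d)!\le(e/8)^{2d}\le e^{-y}/2 .$$
Hence $\tilde w(p)=E(Np(\bar p-p))$ satisfies $w/2\le\tilde w\le3w/2$ and $|\tilde w'|\le\frac32NLw$. The polynomial $\tilde wf$ has degree at most $5d$, so Markov's inequality for polynomials gives
$$|(\tilde wf)'|\le\frac{2(5d)^2}{\bar p}\cdot\frac32\|f\|=O(\kappa N)\|f\|.$$
Writing $\tilde wf'=(\tilde wf)'-\tilde w'f$ proves (1).

An exchangeable signed measure $\mu$ on subsets of $[N]$ acts on polynomials $f=\sum_{j\le d}f_jp^j$ by
$$\mu(f)=\sum_jf_j\,\mu([j]\subseteq z).$$
The product measure $z\mapsto a^{|z|}b^{N-|z|}$ acts as
$$f\mapsto u^Nf(p),\qquad\text{where } u=a+b,\quad p=a/u. \tag{2}$$
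Two exchangeable probability measures that agree on $\mathcal F$ also agree on constants. They therefore have the same marginals up to order $d$.

**An exact expansion.** Call the path edge $\{j,j+1\}$ edge $j$. Let $P_J$ be the law of $z$ when the set of closed path edges is exactly $J$. These edges cut the path into $|J|+1$ segments. For a family $F$ of segments, let $\sigma(F)$ be its number of hubs divided by $N$.

Fix a family $\mathcal A$ of segments that includes the root's segment, and put $s=\sigma(\mathcal A)$. The root's component consists of $\mathcal A$ and the terminals $z$ exactly when three conditions hold:

- The terminals with an open edge to $\mathcal A$ are those in $z$.
- None of them has an open edge to a segment outside $\mathcal A$.
- The partition $\Pi_0$ of $\mathcal A$ into classes connected through terminals has one class.

By Möbius inversion on the partition lattice, the indicator of the third condition is $\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!$, summed over the partitions $\Pi$ of $\mathcal A$ that $\Pi_0$ refines. Now $\Pi_0$ refines $\Pi$ exactly when no terminal has open edges to two classes of $\Pi$. The terminals are independent, so
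$$P_J(z)=\sum_{\mathcal A}\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\;a^{|z|}b^{N-|z|},\qquad a=e^{-L}\sum_{F\in\Pi}(e^{\sigma(F)}-1),\quad b=e^{-s}, \tag{3}$$
where $\Pi$ now ranges over all partitions of $\mathcal A$.

The sum $\sum_\Pi(|\Pi|-1)!$ counts the ordered partitions of $\mathcal A$ with the root's class first. With $j=|J|$, the absolute values of the coefficients in (3) therefore sum to at most $2^j(j+1)^j\le(2e)^jj!$.

Every term has $e^{-L}s\le a\le e^{-L}(e^s-1)$. In the notation of (2), this gives $u=1-O(L^2)$, $p=s+O(L^2)$ and
$$u\le1-(1-e^{-s})(1-e^{s-L})=1-p(\bar p-p)+O(L^3),$$
with equality when $\Pi$ has one class. Also $p\in[0,\bar p]$, since $1-p=b/u\ge e^{-L}$. As $NL^3\le1$, we conclude that
$$u^N=O(w(p))\ \text{ for every term},\qquad u^N=\Theta(w(p))\ \text{ if }|\Pi|=1. \tag{4}$$

**Three estimates.** For $J\subseteq\{2,\dots,H-1\}$ with $|J|=j$, we claim that
$$\|P_J\|_*=O\big((2e)^jj!\big), \tag{5}$$
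$$\|P_{J\cup\{1\}}-\delta_\emptyset\|_*=O\big(\kappa(2e)^j(j+1)!\big), \tag{6}$$
$$\max_{2\le i<H}|P_{\{i\}}(f)|\ge c\|f\|\quad\text{for all }f\in\mathcal F, \tag{7}$$
where $\delta_\emptyset$ is the point mass at the empty set. Estimate (5) follows from (2)–(4).

For (6), note that $\delta_\emptyset=P_{J\cup\{0\}}$. The expansions of $P_{J\cup\{0\}}$ and $P_{J\cup\{1\}}$ correspond term by term, with hub $1$ moved from the second segment to the first. In each term,
$$u=e^{-L}\Big(1+\sum_{F\in\Pi\cup\{\mathcal A^c\}}(e^{\sigma(F)}-1)\Big).$$
The move transfers at most $1/N$ from one $\sigma(F)$ to another. So it changes $u$ by $O(L/N)$, changes $u^N$ by a factor $1+O(\kappa)$, and changes $p$ by $O(1/N)$. By (1) and (4), $u^Nf(p)$ changes by $O(\kappa)\|f\|$. Summing over the terms gives (6).

For (7), the expansion of $P_{\{i\}}$ has three terms:
$$P_{\{i\}}(f)=u_i^Nf(p_i)+f(\bar p)-u_i^Nf(p_i').$$
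Here $s=i/N$, $u_i=e^{-s}+e^{s-L}-e^{-L}$, $p_i=1-e^{-s}/u_i$ and $p_i'=1-e^{-L}/u_i$. The middle term is zero.

For the last term, $\bar p-p_i'=O(1-u_i)=O(L^2)$, so $w=\Theta(1)$ on $[p_i',\bar p]$. By (1) and $f(\bar p)=0$, this term is
$$O\big(Nu_i^N(1-u_i)\big)\,\kappa\|f\|=O(\kappa)\|f\|.$$

For the first term, the points $p_0=0,p_1,\dots,p_H=\bar p$ move in steps of $O(1/N)$, and $|(wf)'|=O(\kappa N)\|f\|$ by (1). So some $i$ with $2\le i<H$ has $w(p_i)|f(p_i)|\ge(1-O(\kappa))\|f\|$. Together with (4), this proves (7) once $C_0$ is large.

**Choosing the probabilities.** Let $\eta>0$ be a small constant, and let $\mathcal K$ be the $\ell_1$ ball of radius $\eta$ of vectors $q=(q_2,\dots,q_{H-1})$. Write $q^+$ and $q^-$ for the positive and negative parts of $q$. Each $q\in\mathcal K$ defines two gadgets:

- *Null:* edge $0$ is open with probability $\beta$, edge $1$ is always open, and edge $i\ge2$ is closed with probability $q_i^+$.
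- *Planted:* edge $0$ is always open, edge $1$ is open with probability $\beta$, and edge $i\ge2$ is closed with probability $q_i^-$.

Let $J^+$ and $J^-$ be the random sets of closed edges $i\geq2$ in the two gadgets. Then
$$\mu_0=(1-\beta)\delta_\emptyset+\beta\,\mathbb EP_{J^+},\qquad \mu_1=(1-\beta)\,\mathbb EP_{J^-\cup\{1\}}+\beta\,\mathbb EP_{J^-}.$$
The measure $P_\emptyset$ acts as $f\mapsto f(\bar p)$, so it vanishes on $\mathcal F$. Moreover, $\Pr[J^\pm=\{i\}]=q_i^\pm(1-O(\eta))$ and $\Pr[|J^\pm|=j]\le\eta^j/j!$. Put $\Psi(q)=\sum_iq_iP_{\{i\}}$. By (5) and (6), as functionals on $\mathcal F$,
$$(\mu_0-\mu_1)/\beta=\Psi(q)+\mathrm{Err}(q),\qquad\|\mathrm{Err}(q)\|_*=O(\eta^2+\kappa/\beta),$$
and $\mathrm{Err}$ is continuous.

By (7), the support function of the compact convex set $\Psi(\mathcal K)$ is at least $c\eta\|f\|$. So $\Psi(\mathcal K)$ contains the dual ball of radius $c\eta$. Choose $\eta$ small and then $C_0$ large, so that $\|\mathrm{Err}\|_*\le c\eta$ on $\mathcal K$. The correspondence
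$$q\mapsto\{q'\in\mathcal K:\Psi(q')=-\mathrm{Err}(q)\}$$
then has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point $\mu_0=\mu_1$ on $\mathcal F$, which is the equality in (a).

**The remaining claims.** A terminal in $z$ must have an open edge. These events are independent across terminals and have probability $\bar p\le L$, which completes (a).

In the null gadget, $z\ne\emptyset$ requires edge $0$ to be open. In the planted gadget, hub $1$ is connected to the root and has an open edge to some terminal with probability $1-1/e$. This gives (b).

For (c), if $z$ meets $S$, then $S$ has an open edge to hub $1$, or edge $1$ is open, or some terminal has open edges to hub $1$ and to another hub. These events have probability at most $|S|/N$, $\beta$ and $L\le\beta$, respectively. $\square$

### A.2. Proof of Proposition 2.3

Let $t_0=\lceil\Lambda^{1/4}\rceil\ge N$. Take independent uniform points $Z_1,Z_2,\dots$ of $U$ and an independent $K\sim\mathrm{Poisson}(\Lambda)$. Draw $y\sim Q(\cdot\mid\{Z_1,\dots,Z_{t_0+K}\})$. Given $y$, the points $Z_1,\dots,Z_{t_0}$ are exchangeable. We will use
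$$\mathrm{TV}(K,K+1)=\tfrac12\mathbb E|K/\Lambda-1|\le\Lambda^{-1/2}. \tag{8}$$

**Pinning.** For $0\le t<t_0$, let $a_t$ be the conditional entropy of $Z_{t+1}$ given $(y,Z_1,\dots,Z_t)$. By exchangeability these numbers are nonincreasing, and they lie in $[0,\ln|U|]$. Hence some $t\le t_0-N$ has $a_t-a_{t+N-1}\le2N\ln|U|/t_0$.

Fix this $t$. Let $h=(y,Z_1,\dots,Z_t)$, with law $P$, and put
$$\ell_h(v)=|U|\Pr[Z_{t+1}=v\mid h].$$
For $j\le N$, compare the law of $(Z_{t+1},\dots,Z_{t+j})$ given $h$ with the product of its marginals. The expected Kullback–Leibler divergence is
$$\sum_{i<j}(a_t-a_{t+i})\le2N^2\ln|U|/t_0 .$$

Now fix $z\subseteq[N]$. Define $\pi$ by assigning $Z_{t+1},\dots,Z_{t+|z|}$ to the elements of $z$ and fresh uniform points to the other elements. Then $\pi$ is a uniform map, and the channel's input is $\pi(z)$ together with $t_0-|z|+K$ independent uniform points. By (8), the law of $(\pi,y)$ is within $t_0\Lambda^{-1/2}$ of its law in the proposition, given $z$. By Pinsker's inequality, the law of $(\pi,h)$ is within $N\sqrt{\ln|U|/t_0}$ of
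$$\mathcal L_z(\pi,h)=P(h)\,|U|^{-N}\prod_{v\in z}\ell_h(\pi(v)).$$
Both errors fit within the stated error term. It remains to compare the mixtures of $\mathcal L_z$ under $\mu_0$ and $\mu_1$.

**Privacy.** Let $P'$ be the law of $h$ when $Z_{t+1}$ is left out of the list of input points. This changes the input set in at most one node, so
$$e^{-\epsilon}P'(h)\le P(h)\,\ell_h(v)\le e^\epsilon P'(h)\quad\text{for all }h,v .$$
By (8), $\mathrm{TV}(P,P')\le\Lambda^{-1/2}$. Hence $P'(h)\le2P(h)$ outside a set of $P$-probability at most $\Lambda^{-1/2}$.

Fix $h$ outside this set. For uniform $v$, the variable $\ell_h(v)$ has mean $1$ and lies in $[0,2e^\epsilon]$, so its variance is at most $2e^\epsilon$. Its values also differ by a factor of at most $e^{2\epsilon}$, so $|\ell_h-1|\le e^{2\epsilon}-1\le7\epsilon$ when $\epsilon\le1$. In either case the variance is at most $\Gamma$.

**Orthogonality.** For such an $h$,
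$$\sum_z(\mu_1-\mu_0)(z)\prod_{v\in z}\ell_h(\pi(v))=\sum_A\Delta_A\prod_{v\in A}\big(\ell_h(\pi(v))-1\big).$$
The products on the right are orthogonal under uniform $\pi$. The mean square of this expression is therefore at most $\sum_A\Gamma^{|A|}\Delta_A^2$, and the Cauchy–Schwarz inequality completes the proof. $\square$

### A.3. Proof of Proposition 3.1

We use two elementary lemmas, stated after the proof.

**Parameters.** Put $\beta=B^{-2}$ and $H=\lceil C_0d^2B^2\rceil$. If $c_1$ is small, then $H^2/N\le10^{-4}de^{-\epsilon}$, so Proposition 2.2 applies. Its laws $\mu_0,\mu_1$ satisfy
$$\sum_A\Gamma^{|A|}\Delta_A^2\le\sum_{j>d}\Big(\frac{e\Gamma NL^2}{j}\Big)^j\le\Big(\frac{\min\{1,\epsilon\}}3\Big)^{2d}\le\frac1{(mB)^2}. \tag{9}$$

Let $X=mN^2$. By taking $c_1$ small we may assume that $X$ exceeds any given constant. Each of $m$, $e^\epsilon$, $1/\theta$ and $2+B(H+N)$ is at most $X$. We fix
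$$\Lambda=X^{1000},\qquad|U|=X^{3000},$$
and take $C_1$ large enough that $n\ge X^{20000}$.

**The network.** Choose $i\in[B]$ uniformly. The *skeleton* consists of $B$ gadgets with a common root $o$, and one more vertex $*$ joined to $o$ with probability $1$. Gadget $i$ is planted and the others are null.

A *cloud* of size $\nu$ and parameter $\delta$ is a complete graph on $\nu$ nodes with edge probability $(1+\delta)/\nu$. Replace each skeleton vertex $a$ by a set $V_a$ of $n_a$ nodes:

- $V_*$ is a cloud of size $n-|U|$ and parameter $\theta$.
- If $a$ is $o$ or a hub, $V_a$ is a cloud of size $X^{100}$ and parameter $X^{-2}$.
- If $a$ is a terminal, $V_a$ is a single node.

The *giant* of $V_a$ is its largest open component, with ties broken uniformly. Its other components are *small*. Let $g_a$ be the nominal size of the giant from Lemma A.1, with $g_a=1$ for terminals. Thus $n_a/g_a=O(X^2)$ for all $a$.

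For a skeleton edge $aa'$ of probability $p$, put $\tau=\min\{-\ln(1-p),X\}$. Join each pair in $V_a\times V_{a'}$ with probability $1-\exp(-\tau/(g_ag_{a'}))$. We call these edges *links*.

The node set of $G$ is the disjoint union of $V_*$ and $U$. The set $W=\bigcup_{a\ne*}V_a$ has at most $X^{101}$ nodes. We place it in $U$ by a uniformly random injection $\pi$. The remaining nodes of $U$ are *decoys*. Each decoy is joined to each node of $V_*$ with probability $1-\exp(-\Lambda/(|U|g_*))$.

The graph $G$ is determined by $(i,\pi)$. Let $D_j\subseteq U$ be the image of the terminals of gadget $j$.

**The form of one sample.** In one realization, the following all hold with probability $1-O(X^{-3})$.

1. Every cloud satisfies the conclusion of Lemma A.1.
2. At most $X^{10}$ links are open. Indeed, the links at a node of $V_a$ have total probability $O(X^6/n_a)$, so $O(X^7)$ links are open on average.
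3. No small component meets two open links. Given item 1, the failure probability is at most $\sum_a n_a^{5/4}\,O(X^6/n_a)^2$, summed over the clouds.
4. No decoy has two open edges. The failure probability is $|U|\cdot O(\Lambda X/|U|)^2$.
5. The target lies in $V_*$, and not in a small component that meets an open link or an open decoy edge. Given item 1, the failure probability is at most $|U|/n+O(X^7+\Lambda X)n^{-3/4}$.

By items 3 and 4, neither small components nor decoys connect one giant to another. By items 1 and 2, the small components attached to giants contain at most $X^{10}n_a^{1/4}\le n_a^{-1/10}g_a$ nodes of a cloud $V_a$.

Condition on the edges inside the clouds, and assume item 1. Independently for each skeleton edge, the two giants are joined by an open link with probability $1-\exp(-\tau(1\pm3X^{-10}))=p+O(X^{-10})$. There are at most $X^2$ skeleton edges. So, except with probability $O(X^{-8})$, the connections between giants agree with an exact percolation of the skeleton. We can take that percolation to be independent of the target and of the edges inside $V_*\cup V_o$.

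Define the following variables.

- $\chi$ is the indicator that the target lies in the giant of $V_*$.
- If $\chi=0$, then $R$ is the target's component within $V_*$, or is empty if the target is in $U$. If $\chi=1$, then $R$ is the union of the giant of $V_*$ and the components of $V_*$ that have an open link to the giant of $V_o$.
- $z$ is the set of terminals connected to $o$ in the skeleton percolation.
- $z'$ is the set of non-terminal nodes of $W$ connected to the giant of $V_*$ without using decoys.

When $\chi=1$ and the events above hold, $|R|=(1\pm2n_*^{-1/10})g_*$. Given all other edges, the decoys have open edges to $R$ independently, each with probability $1-\exp(-\Lambda|R|/(|U|g_*))$. This set of decoys can be coupled with an independent background $b$ of rate $\Lambda$ on all of $U$. The coupling fails with probability at most $2\Lambda n_*^{-1/10}+|W|\Lambda/|U|$.

Consequently, for every $(i,\pi)$, an influence sample is within total variation distance $O(X^{-3})$ of
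$$x=\begin{cases}R&\text{if }\chi=0,\\ R\cup b\cup\pi(z\cup z')&\text{if }\chi=1.\end{cases} \tag{10}$$
This representation has the following properties.

- The tuple $(\chi,R,z,z')$, the background $b$ and the placement $\pi$ are independent.
- The law of $(\chi,R)$ does not depend on $i$, and $\Pr[\chi=1]=\Theta(\theta)$.
- The set $z$ is independent of $(\chi,R)$. Its $B$ parts are independent, with law $\mu_1$ in gadget $i$ and $\mu_0$ elsewhere.
- By symmetry within each cloud, a given node lies in $z'$ with probability $O(X^{-2})$, and a given node of $V_*$ lies in $R$ with probability $O(\theta^2)$.

**Influences.** By (10) and Proposition 2.2(b),
$$I_G(D_i)/n\ge(1-1/e)\Pr[\chi=1]-O(X^{-3})=\Omega(\theta),$$
which proves (a).

Any given node lies in $R\cup b\cup\pi(z')$ with probability $O(\theta^2)$. So Proposition 2.2(b) and (c) give, for every $S$,
$$\frac{I_G(S)}n\le O(\theta^2)(1+|S|)+O(\theta)\Big(\frac{|S\cap D_i|}N+\frac1B\Big). \tag{11}$$

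**The planted gadget cannot be identified.** Let $\mathcal T_i$ be the joint law, given $i$, of the positions of all terminals and the $m$ reports. We show that
$$\mathrm{TV}(\mathcal T_i,\mathcal T_j)=O(1/B)\quad\text{for all }i,j. \tag{12}$$
We may condition on the public randomness. First replace every sample by (10), and replace $\pi$ by a uniformly random map. This costs $O(mX^{-3}+|W|^2/|U|)$.

Next we delete the sets $z'$. The probability that some node belongs to $z'$ in more than $110$ samples is at most $|W|\cdot O(mX^{-2})^{110}=O(X^{-9})$. Condition on the tuples $(\chi,R,z,z')$ of all samples, outside this event, and delete the occurrences one at a time.

To delete node $v$ from sample $t$, condition also on $\pi$ away from $v$ and on all reports except $y_t$. The deletion does not affect the law of these variables. Changing $\pi(v)$ alters at most $110$ of the other samples, each in at most two nodes. By privacy and Bayes' rule, the conditional law of $\pi(v)$ gives each point mass at most $e^{220\epsilon}/|U|\le X^{220}/|U|$.

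The background of sample $t$ is independent of $\pi(v)$ and of everything conditioned on. By Lemma A.2, the deletion costs at most $\sqrt{X^{220}/\Lambda}=X^{-390}$. There are at most $110X^{101}$ deletions.

After the deletions, the reports are independent given the positions of the terminals. It therefore suffices to bound the distance for each report, jointly with these positions, and to sum over the $m$ reports.

The cases $i$ and $j$ differ in two gadgets, which we change one at a time. Condition on $\chi$, on $R$, and on the positions and the parts of $z$ of the other gadgets. If $\chi=0$, nothing changes. If $\chi=1$, the report is produced by a channel $x\mapsto Q_t(\cdot\mid x\cup F)$ with $F$ fixed, and this channel is $\epsilon$-ISDP. By Proposition 2.3 and (9), the change costs at most $1/(mB)+O(X^{-100})$. Adding all the costs proves (12).

**Conclusion.** The quantity $|S\cap D_i|/N$ lies in $[0,1]$. It depends only on the terminal positions, the reports and the algorithm's coins. By (12), its expectation under $\mathcal T_i$ exceeds its expectation under $\mathcal T_j$ by at most $O(1/B)$. Average over $i$ and $j$. Since the sets $D_1,\dots,D_B$ are disjoint,
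$$\mathbb E\,\frac{|S\cap D_i|}N\le\frac{\mathbb E|S|}{BN}+O(1/B).$$
Substituting into (11) and using $\theta=1/(BN)$ gives (b). $\square$

**Lemma A.1 (Barely supercritical clouds).** *Let $\nu$ exceed an absolute constant, and let $\nu^{-1/20}\le\delta\le1/2$. There is a number $g=\Theta(\delta\nu)$ with the following property. With probability $1-O(\nu^{-1/5})$, a cloud of size $\nu$ and parameter $\delta$ has one component with $(1\pm\nu^{-1/10})g$ nodes, and all its other components have at most $\nu^{1/4}$ nodes.*

**Proof of Lemma A.1.** We follow the classical exploration argument (Janson, Łuczak and Ruciński 2000, Chapter 5), keeping track of $\delta$. Let $Y$ count the nodes in components of size greater than $\nu^{1/4}$, and put $g=\mathbb EY$.

Until it has found more than $\nu^{1/4}$ nodes, the exploration from a node lies between two binomial branching processes with means in $[1+\delta/2,1+\delta]$. Each survives with probability $\Theta(\delta)$. By Chernoff's bound, each has total size exactly $t$ with probability $e^{-\Omega(\delta^2t)}$. Hence $g=\Theta(\delta\nu)$.

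Changing one edge changes $Y$ by at most $2\nu^{1/4}$, so the Efron–Stein inequality gives $\operatorname{Var}Y=O(\nu^{3/2})$. By Chebyshev's inequality, $Y=(1\pm\nu^{-1/10})g$ with probability $1-O(\nu^{-1/5})$.

It remains to show that the nodes counted by $Y$ form one component. Let $\nu^{1/4}\le t\le\lceil\nu^{2/3}\rceil$. Suppose an exploration has processed $t$ nodes and has fewer than $\delta t/4$ nodes waiting. Then its first $t(\nu-3\nu^{2/3})$ edge tests gave fewer than $(1+\delta/4)t$ successes, which has probability $e^{-\Omega(\delta^2t)}$.

By a union bound, every exploration of a component larger than $\nu^{1/4}$ therefore reaches step $\lceil\nu^{2/3}\rceil$ with at least $\delta\nu^{2/3}/4$ nodes waiting, except with superpolynomially small probability. For two disjoint explorations, the pairs between their waiting sets are untested. All of them are closed with probability at most $\exp(-\delta^2\nu^{1/3}/16)$. A union bound over pairs of starting nodes finishes the proof. $\square$

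**Lemma A.2 (One extra point).** *Let $b$ be a background of rate $\Lambda\le|U|$. Let $Z$ be an independent point with $\Pr[Z=v]\le\xi/|U|$ for all $v$. Then $\mathrm{TV}(b\cup\{Z\},b)\le\sqrt{\xi/\Lambda}$.*

**Proof of Lemma A.2.** Put $\vartheta=1-e^{-\Lambda/|U|}\ge\Lambda/(2|U|)$. The likelihood ratio of $b\cup\{Z\}$ with respect to $b$ is $\sum_v\Pr[Z=v]\,\mathbf 1[v\in b]/\vartheta$. It has mean $1$ and variance at most $\xi/(\vartheta|U|)\le2\xi/\Lambda$. The total variation distance is at most half its standard deviation. $\square$

### A.4. Proof of Theorem 3.2

With the constants of Proposition 3.1, put
$$B=\Big\lceil\frac{13C_1}{c_1\lambda}\Big\rceil,\qquad N=\min\Big\{k,\Big\lfloor\frac{c_1\lambda}{2B\alpha}\Big\rfloor\Big\},\qquad M=\lfloor k/N\rfloor,\qquad\theta=\frac1{BN}.$$
If $c$ is small, the assumption $d\ge1$ forces $\min\{k,\lambda^2/\alpha\}$ to be large, and $N$ is within a constant factor of it.

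Split the nodes into $M$ parts with sizes between $n/(2M)$ and $2n/M$. For small $c$ and large $C$, Proposition 3.1 applies to each part. Place independent copies of its random network on the parts, with no edges between them. By Proposition 3.1(a), $\mathsf{OPT}\ge c_1\theta n$. Since $\alpha\le c_1\lambda\theta/2$, every resulting graph satisfies
$$\lambda\,\mathsf{OPT}-\alpha n\ge c_1\lambda\theta n/2 .$$

Fix a part $V'$ and condition on the graphs on the other parts. With probability $|V'|/n$, a sample of $G$ is a sample of the network on $V'$. Otherwise it has a fixed law. A mixture of an $\epsilon$-ISDP channel and a fixed law is again $\epsilon$-ISDP. So $S\cap V'$ is the output of a local algorithm with $m$ samples from the network on $V'$.

Summing Proposition 3.1(b) over the parts and using $k/N\le2M$, we obtain
$$\mathbb E[I_G(S)]\le\frac{C_1\theta}{B}\cdot\frac{2n}M\Big(M+\frac kN\Big)\le\frac{6C_1\theta n}B<\frac{c_1\lambda\theta n}2 .$$
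This expectation includes the choice of $G$, so the inequality holds for some fixed $G$. $\square$

### A.5. Proof of Theorem 3.3

From a randomized response $\tilde x$, form $\hat x_v=(\tilde x_v-\rho_\epsilon)/(1-2\rho_\epsilon)$. Given $x$, these variables are independent, with mean $x_v$, variance $1/\gamma$ and absolute value at most $1+1/\epsilon$.

Fix $S$ with $|S|=k$. We build two statistics $Y_S$, each satisfying
$$\mathbb E[Y_S\mid x]=1\ \text{ if }x\cap S=\emptyset,\qquad|\mathbb E[Y_S\mid x]|\le0.1\ \text{ otherwise}. \tag{13}$$
Let $T_r$ be the Chebyshev polynomial of degree $r$.

**First estimator.** Put $r=\lceil3+(81k/\gamma)^{1/3}\rceil$ and $t=1/\cosh(3/r)$. Write
$$P(y)=T_r(y/t)/\cosh3=\sum_{j\le r}a_jy^j .$$
Then $P(1)=1$ and $|P|\le0.1$ on $[0,t]$. The nonzero coefficients of $T_r$ alternate in sign, so
$$\sum_j|a_j|\le|T_r(\sqrt{-1}/t)|\le\big(1/t+\sqrt{1+t^{-2}}\big)^r\le4^r .$$
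Let
$$Y_S=\sum_{j\le r}a_j\prod_{v\in S}\big(1-(1-t^j)\hat x_v\big).$$
Its conditional mean is $P(t^{|x\cap S|})$, which gives (13).

Since $1-t^j\le r\ln\cosh(3/r)\le9/(2r)$, each product has second moment at most $(1+81/(4\gamma r^2))^k\le e^{r/4}$. By Minkowski's inequality, $\mathbb EY_S^2\le16^re^{r/4}\le25^r$.

**Second estimator.** Put $r=\lceil3\sqrt k\rceil$ and
$$P(s)=T_r\Big(\frac{k-s}{k-1}\Big)\Big/\,T_r\Big(\frac k{k-1}\Big).$$
The denominator is at least $1+r^2/(k-1)\ge10$. So $P(0)=1$ and $|P|\le0.1$ on $[1,k]$.

The multilinear expansion of $P(|x\cap S|)$ has degree at most $r$. Its coefficients of degree $j$ are $j$-th finite differences of $P$ at $0$, so they are at most $2^j$ in absolute value. Substituting $\hat x$ for $x$ gives a statistic that satisfies (13), with
$$|Y_S|\le\sum_{j\le r}\binom kj(2+2/\epsilon)^j\le\big(3k(1+1/\epsilon)\big)^r .$$

**Selection.** Use the estimator with the smaller bound $V_0$ on its second moment. By (13), $\phi(S)=\mathbb E[1-Y_S]$ lies between $0.9\,I_G(S)/n$ and $1.1\,I_G(S)/n$.

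Take the median of $O(k\ln n)$ group means, each over $O(V_0/\alpha^2)$ samples. With probability at least $1-1/n$, this estimates $\phi(S)$ to within $\alpha/2$ for all sets $S$ of size $k$. The set with the largest estimate then has influence at least
$$(0.9\,\mathsf{OPT}-\alpha n)/1.1\ge0.8\,\mathsf{OPT}-\alpha n .\qquad\square$$

### A.6. Proof of Corollary 3.4

The upper bound follows from Theorem 3.3.

For the lower bound, an algorithm that succeeds with probability $1/2$ has $\mathbb E[I_G(S)]\ge0.3\,\mathsf{OPT}-\alpha n$ on every graph. Apply Theorem 3.2 with $\lambda=0.3$. Since $\alpha\le1/k$, its parameter satisfies $d\ge c'(ke^{-\epsilon})^{1/3}-1$ for an absolute constant $c'>0$.

If $d\ge1$, the theorem forces $m^*=\Omega(2^d)$ or $(m^*k)^C>n$, and either gives the claim. If $d=0$, then $ke^{-\epsilon}$ is bounded by a constant, and the claim follows from $m^*\ge1$ after decreasing $c$. $\square$
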